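\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,hyperref}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ve}{\varepsilon}
\newcommand{\rcc}{\textup{RCC}}

\title{Correlation Clustering\\ with an Optimal Number of Similarity Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
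Correlation clustering asks for a partition of $n$ objects that contradicts as few pairwise similarity labels as possible. When only $Q$ labels can be queried, known algorithms have error $3\OPT+O(n^3/Q)$ or, in exponential time, $\OPT+O(n^{5/2}/\sqrt Q)$. We give an algorithm with two rounds of queries and expected error $\big(1+O(\sqrt{n/Q})\big)\OPT+O(n^3/Q)$, and we prove that neither term can be improved. This determines, up to constant factors, the number of queries needed for error $(1+\delta)\OPT+\ve n^2$. The algorithm takes exponential time. In polynomial time and one round, we turn any $\alpha$-approximation algorithm into one with error $\alpha\OPT+O\big(\sqrt{\OPT\,n^3/Q}+n^3/Q\big)$, which gives for instance $1.49\,\OPT+O(n^3/Q)$. For $\alpha=1$ this bound is optimal among non-adaptive algorithms, so a second round can save a polynomial factor in queries.
\end{abstract}

\section{Introduction}

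Many clustering tasks come with no geometry, only with judgements on whether two objects are alike. Correlation Clustering (CC) \cite{BBC} models such judgements by a function $\sigma$ that assigns $+1$ or $-1$ to each pair of elements of a set $V$ of size $n$. A partition of $V$ makes an error on every positive pair that it separates and on every negative pair that it keeps together. The number of clusters is free, and the smallest possible number of errors is denoted by $\OPT$.

Each judgement may cost an experiment or the time of an annotator. It is then natural to let the algorithm see $\sigma$ only through a budget of $Q$ queries. The main theorem of Bressan, Cesa-Bianchi, Paudice and Vitale \cite{BCPV} gives expected error $3\OPT+O(n^3/Q)$ in this model, and they show that the additive term is unavoidable. They also remove the factor $3$, at the price of exponential time and the much larger additive term $n^{5/2}/\sqrt Q$. This leaves the question studied here: what is the smallest multiple of $\OPT$ that is compatible with the optimal additive term?

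\subsection{Our Contributions}

We show that the answer is $1+\Theta(\sqrt{n/Q})$. The table compares our bounds with earlier ones. Upper bounds assume $Q\ge n$. The ranges of our lower bounds are given in Theorem~\ref{thm:lower}.

\begin{center}\small
\begin{tabular}{llcl}
\toprule
Running time & Rounds & Expected clustering error & Reference\\
\midrule
$O(Q)$ & 1 (in \cite{BGK,GKBT}) & $3\OPT+O(n^3/Q)$ & \cite{BGK,BCPV,GKBT}\\
Exponential & 1 & $\OPT+O(n^{5/2}/\sqrt Q)$ & \cite{BCPV}\\
Exponential & 2 & $\OPT+O\big(\OPT\sqrt{n/Q}+n^3/Q\big)$ & Theorem~\ref{thm:main}\\
Exponential & 1 & $\OPT+O\big(\sqrt{\OPT\,n^3/Q}+n^3/Q\big)$ & Theorem~\ref{thm:poly}\\
Polynomial & 1 & $1.49\,\OPT+O(n^3/Q)$ & Theorem~\ref{thm:poly} with \cite{CCL24}\\
Expected poly. & 1 & $\frac43\OPT+O(n^3/Q)$ & Theorem~\ref{thm:poly} with \cite{AK}\\
\midrule
Unrestricted & any & $\Omega(n^3/Q)$ even if $\OPT=0$ & Theorem~\ref{thm:lower}(a)\\
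Unrestricted & any & $\OPT+\Omega\big(\OPT\sqrt{n/Q}\big)$ & Theorem~\ref{thm:lower}(b)\\
Unrestricted & 1 & $\OPT+\Omega\big(\sqrt{\OPT\,n^3/Q}\big)$ & Theorem~\ref{thm:lower}(c)\\
\bottomrule
\end{tabular}
\end{center}

Our first result is the algorithm \rcc. It keeps the additive term $O(n^3/Q)$ and replaces the factor $3$ by $1+O(\sqrt{n/Q})$, with no logarithmic loss in either term. Since $\OPT\le n^2$, its guarantee also contains the fully additive bound of \cite{BCPV}.

Our second result concerns efficient algorithms. From $Q$ non-adaptive queries we build, in polynomial time, a fully labeled instance on which every clustering has nearly its true cost. Any approximation algorithm for CC can then be run on this instance unchanged.

Our third result is a set of matching lower bounds. Error $(1+\delta)\OPT+\ve n^2$ takes order of $n/\ve+n/(\delta+\ve)^2$ adaptive queries, or $n/(\ve(\delta+\ve))$ non-adaptive ones, as long as these quantities are below $n^2$. We also close the gap left in \cite{BCPV} for $\OPT=0$, raising the lower bound from $\Omega(n^2/\sqrt Q)$ to $\Omega(n^3/Q)$.

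All results are theoretical, and the constants have not been optimized.

\section{Related work}

With all labels known, KwikCluster \cite{ACN} is a $3$-approximation. The best published polynomial-time ratio is $1.485+\ve$ \cite{CCL24}. Recent preprints obtain $1.3865+\ve$ \cite{GS} and, in expected polynomial time, $4/3-10^{-63}$ \cite{AK}. Sublinear-time algorithms with purely multiplicative guarantees exist \cite{AW,CCL25}, but they use adjacency lists of the positive graph, which are not available in our model.

The papers closest to this one are \cite{BGK,BCPV,GKBT}. All three obtain $3\OPT+O(n^3/Q)$ by truncating KwikCluster. The bound first appears, in a local model, in \cite{BGK}. Garc\'ia-Soriano et al.\ \cite{GKBT} note that adaptivity gains nothing if constant factors on $\OPT$ are ignored. Our results show that it does help once the factor is close to $1$. Garg, He and Papakonstantinou \cite{GHP} prove that error $\OPT+\ve n^2$ needs $\Omega(n/\ve^2)$ queries for $\ve=\omega(\sqrt{\log n/n})$. Theorem~\ref{thm:lower}(b) extends their bound to smaller $\ve$ and to instances with smaller $\OPT$.

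Ailon, Begleiter and Ezra \cite{ABE} obtain a $(1+\delta)$-approximation with $k$ clusters from $n\cdot\mathrm{poly}(k,1/\delta,\log n)$ queries. We share their idea of estimating costs relative to a reference solution. For general classes of VC dimension $d$ with best error rate $\beta$, Hanneke \cite{Han} reaches excess risk $\ve$ with $O(d\beta^2/\ve^2)+\widetilde O(d/\ve)$ queries. Partitions have $d=n-1$ \cite{BCPV}, so this has the shape of Theorem~\ref{thm:main} with extra logarithms in the additive term. Likewise, the optimal passive rate of \cite{MQZ} has the shape of Theorem~\ref{thm:poly}. To our knowledge both learners are improper: they predict labels, and their predictions need not form a clustering.

Several of our tools are borrowed. Cleaning a clustering into near-cliques that an optimal solution does not split comes from \cite{BBC} and from the preclustering of \cite{CLLN}. Experimental design and multiplicative weights are used for active learning in \cite{KZJJ} and \cite{PZ}. Our estimator is the logarithmically smoothed importance sampling estimator of \cite{SAAC}, in the spirit of \cite{Cat}. Theorem~\ref{thm:poly} follows the plan of Assadi, Khanna and Putterman \cite{AKP}, who recover an unweighted instance from a sparsifier by convex programming and rounding. That cut approximations preserve CC costs appears in \cite{ACGMW}, and the relaxation of the cut norm is from \cite{AN}.

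\paragraph{Preliminaries and notation.}
Let $\cE=\binom V2$ and $N=|\cE|$, and let $E\subseteq\cE$ be the set of positive pairs. The set $\cN_v$ consists of $v$ \emph{and} its positive neighbors. For a clustering $\cC$, let $P(\cC)$ be the set of pairs lying inside a cluster. The cost of $\cC$ is $\Delta_\cC=|P(\cC)\oplus E|$, where $\oplus$ is symmetric difference. We fix an optimal clustering $\cC^*$. A \emph{round} is a batch of queries chosen before any of them is answered, and a one-round algorithm is \emph{non-adaptive}. Query budgets hold with probability one, and hidden constants are absolute. We use one earlier algorithm as a subroutine.

\begin{fact}[{\cite[Theorem 3.4]{GKBT}}]\label{fact}
There is a non-adaptive polynomial-time algorithm that makes at most $Q$ queries and returns a clustering of expected cost at most $3\OPT+O(n^3/Q)$.
\end{fact}

The main text gives the algorithms, statements and proof sketches. Full proofs are in the appendix.

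\section{The RCC algorithm}\label{s:rcc}

Algorithm~\ref{alg} describes \rcc\ (Reweighted Correlation Clustering). Throughout, $q=\lfloor Q/(5n)\rfloor$ and $M=nq$.

\begin{algorithm}[ht]
\caption{\rcc\ with budget $Q$}\label{alg}
\begin{algorithmic}[1]
\State Compute the reference clustering $\cK$ of Lemma~\ref{lem:ref} with $2M$ queries. Let $K=P(\cK)$.\label{l:ref}
\State Draw landmarks $a_1,\dots,a_q$ independently and uniformly from $V$. Query all their pairs.\label{l:land}
\State Set $w_1(S)=\exp(-L_S)$ for all $S\in\cF$.
\For{$t=1,\dots,M$}\label{l:loop}
\State Let $p_t$ be the distribution on $\cE\setminus K$ with $p_t(e)\propto\sum_{S\in\cF:\,e\in Z_S}w_t(S)\lambda_S\theta_S/(1+b_S)$.
\State Draw $e_t$ uniformly from $\cE$ and query it.
\State If $e_t\notin D$, set $w_{t+1}=w_t$. Otherwise, for all $S\in\cF$, set
\[
w_{t+1}(S)=\frac{w_t(S)}{1+b_S}\Big(1+\frac{\lambda_S\theta_S\,\Ind{e_t\in Z_S}}{Mp_t(e_t)}\Big).
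\]
\EndFor
\State Draw $f_1,\dots,f_M$ independently from $p=\frac1M\sum_tp_t$ and query them. For $S\in\cF$, set\label{l:est}
\[
g(S)=\frac1{\theta_S}\bigg(\sum_{j=1}^M\ln\Big(1+\frac{\theta_S\,\Ind{f_j\in D\cap Z_S}}{Mp(f_j)}\Big)-L_S\bigg).
\]
\State Output a clustering $\widehat\cC$ minimizing $\Phi(\cC)=|P(\cC)\oplus K|-2\sum_{S\in\cC}g(S)$.
\end{algorithmic}
\end{algorithm}

The reference clustering $\cK$ has moderate cost, and $\cC^*$ separates very few of its pairs. What remains is to decide which of its clusters to merge. This depends on the set $D=E\setminus K$, membership in which is tested by one query. For a nonempty $S\subseteq V$, let
\[
Z_S=\tbinom S2\setminus K,\qquad\text{and let}\qquad \cF=\{S: Z_S\ne\emptyset\}.
\]
The number $g(S)$ is a lower confidence bound on $|D\cap Z_S|$. We put $g(S)=0$ for $S\notin\cF$. If $\cF$ is empty, the algorithm goes directly to its last line.

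The landmarks tell us which sets are plausible clusters. Let $\ell=\lceil8\ln q\rceil$ and $s_0=1+\ell\ln q$. For each $I\subseteq\{1,\dots,q\}$ of size $\ell$, define
\[
U_I=\{v\in V: v\in\cN_{a_i}\text{ for at least $\ell/4$ indices }i\in I\}.
\]
The \emph{containers} of $S$ are $V$ and, provided $|S|\ge s_0$, the sets $U_I$ that include $S$. Let $m_S\ge1$ be the minimum of $|U|/|S|$ over the containers $U$ of $S$. The parameters of the algorithm are
\begin{equation}\label{eq:par}
\lambda_S=(21m_S)^{1/4},\qquad L_S=8|S|\ln\lambda_S,\qquad
\theta_S=\frac{|S|\sqrt q\,\ln\lambda_S}{\lambda_S|Z_S|},\qquad
b_S=\frac{\lambda_S\theta_S|Z_S|}{M},
\end{equation}
the last two being defined for $S\in\cF$. Every pair outside $K$ is itself a member of $\cF$, so each $p_t$ is positive on $\cE\setminus K$. Only the queries of line~\ref{l:est} depend on earlier answers.

\begin{theorem}\label{thm:main}
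For every $Q\ge n$ and every labeling $\sigma$ on $n$ nodes, \rcc\ makes at most $Q$ queries in two rounds, and its output satisfies
\[
\E[\Delta_{\widehat\cC}]\le\Big(1+O\big(\sqrt{n/Q}\big)\Big)\OPT+O\Big(\frac{n^3}{Q}\Big).
\]
\end{theorem}

Two extreme cases are handled separately. If $Q\ge N$, the algorithm queries every pair and returns an optimal clustering. If $q$ is below a suitable absolute constant, it returns any clustering.

\paragraph{Proof sketch.}
With probability $1-1/q$, no $g(S)$ is an overestimate. It is then enough that $g$ be accurate on the clusters of one near-optimal solution. This requires $p$ to put enough mass on their positive pairs, although we do not know these clusters. The loop achieves this for all sets at once. It boosts the weight of $S$ whenever a pair of $D\cap Z_S$ turns up to which $p_t$ gave too little mass, and it conserves the total weight. A set of initial weight $\exp(-L_S)$ can absorb only about $L_S/\ln\lambda_S=8|S|$ boosts beyond those that offset its decay. The cancellation in this ratio is why no logarithm appears. The resulting error on $S$ is of order
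\[
\frac{|S|n}{q}+\frac{|S||D|}{n\sqrt q}+\frac{\lambda_S|Z_S|}{\sqrt q}.
\]
Finally, a large optimal cluster has a large $\lambda_S$ essentially only if many positive pairs leave it, and those pairs are counted in $\OPT$.

\medskip
The guarantee of Theorem~\ref{thm:main} cannot be achieved in polynomial time for all $Q$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. To see this, replace each node by $t=n^4$ mutually similar copies, take $Q=(nt)^2$, and restrict the output to one random copy of each node. The result has expected cost $\OPT+o(1)$, and CC is NP-hard \cite{BBC}.

\section{A polynomial-time scheme}\label{s:poly}

We now show that the query budget costs almost nothing in the approximation ratio of efficient algorithms. Write $\Delta_\cC(\sigma')$ for the cost of $\cC$ under a labeling $\sigma'$.

\begin{theorem}\label{thm:poly}
Let $Q\ge n$ and $\rho=\sqrt{\OPT\,n^3/Q}+n^3/Q$. There is a non-adaptive polynomial-time algorithm that makes at most $Q$ queries and outputs a labeling $\sigma':\cE\to\{-1,+1\}$ with
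\[
\E\Big[\max_\cC\big|\Delta_\cC(\sigma')-\Delta_\cC(\sigma)\big|\Big]=O(\rho).
\]
Consequently, an algorithm with expected approximation ratio $\alpha$, run on $\sigma'$, returns a clustering whose expected cost under $\sigma$ is at most $\alpha\OPT+O(\alpha\rho)$.
\end{theorem}

For $\alpha\le3$ and $0<\delta\le1$, the AM--GM inequality bounds this cost by $(\alpha+\delta)\OPT+O(n^3/(\delta Q))$. The algorithm of \cite{CCL24} thus gives $1.49\,\OPT+O(n^3/Q)$, and that of the preprint \cite[Theorem 1.3]{AK} gives $\frac43\OPT+O(n^3/Q)$. Exhaustive search gives $\alpha=1$. The running time of the reduction is polynomial in $n$, whereas the $3$-approximations of \cite{BCPV,GKBT} run in time $O(Q)$.

\paragraph{Proof sketch.}
The input differs from the clustering of Fact~\ref{fact} on $O(\OPT+n^3/Q)$ pairs in expectation. A uniform sample estimates this sparse difference within $O(\rho)$ in cut norm. The estimate has large entries of both signs, so it is not a CC instance. We project it onto $[0,1]^\cE$ with a semidefinite program and round the entries independently. Each step adds $O(\rho)$ to the error, and the cut norm controls the costs of all clusterings.

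\section{Lower bounds}\label{s:lower}

The next theorem matches each term of the upper bounds.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds for all $n\le Q\le cn^2$, all $0\le\Lambda\le n^2$, and every randomized algorithm making at most $Q$ queries. Let $\Delta$ be the cost of its output.
\begin{enumerate}
\item[(a)] Some labeling has $\OPT=0$ and $\E[\Delta]\ge c\,n^3/Q$.
\item[(b)] If $\Lambda\ge Q/c$, some labeling has $\OPT\le\Lambda$ and $\E[\Delta]\ge\OPT+c\,\Lambda\sqrt{n/Q}$.
\item[(c)] If the algorithm is non-adaptive, some labeling has $\OPT\le\Lambda$ and $\E[\Delta]\ge\OPT+c\sqrt{\Lambda n^3/Q}$.
\end{enumerate}
\end{theorem}

Part (a) uses random partitions, as does \cite[Theorem 8]{BCPV}, with a different analysis. In (b) and (c), the algorithm must find out for many nodes whether they are similar to slightly more or slightly less than half of a clique.

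\begin{corollary}\label{cor}
There are constants $\ve_0>0$ and $n_0$ such that, for all $n\ge n_0$, $0\le\delta\le1$ and $0<\ve\le\ve_0$, the least number of queries that guarantees expected error at most $(1+\delta)\OPT+\ve n^2$ is
\[
\Theta\Big(\min\Big\{n^2,\ \frac n\ve+\frac n{(\delta+\ve)^2}\Big\}\Big).
\]
For non-adaptive algorithms it is $\Theta\big(\min\big\{n^2,\ \frac{n}{\ve(\delta+\ve)}\big\}\big)$.
\end{corollary}

For example, take $\delta=\sqrt\ve$ with $\ve\ge n^{-2/3}$. One round needs $\Theta(n/\ve^{3/2})$ queries, two rounds need $\Theta(n/\ve)$, and further rounds gain only a constant factor.

Theorem~\ref{thm:lower} also shows that our bounds remain optimal under a promise $\OPT\le\Lambda$, with one exception. For adaptive algorithms we do not settle the promise problem in the window $n^{5/2}/\sqrt Q\ll\Lambda\ll Q$, which is empty unless $Q\gg n^{5/3}$.

\appendix
\section*{APPENDIX}

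\section{Supplementary Material for Section~\ref{s:rcc}}

The two extreme cases of Theorem~\ref{thm:main} are trivial, so we assume $q_0\le q\le n$ for a large absolute constant $q_0$. Splitting a cluster $C\in\cC^*$ cannot lower the cost. Therefore
\begin{equation}\label{eq:half}
\text{at least half of the pairs across any bipartition of $C\in\cC^*$ are positive.}
\end{equation}
In particular, $|\cN_v\cap C|\ge|C|/2$ for every $v\in C$.

\subsection{The reference clustering}

\begin{lemma}\label{lem:atom}
If $B\subseteq V$ is nonempty and $|\cN_v\oplus B|\le|B|/10$ for all $v\in B$, then $B$ lies inside one cluster of $\cC^*$.
\end{lemma}

\begin{proof}
Let $b=|B|$, and let $C\in\cC^*$ maximize $a=|C\cap B|$. Then $\cC^*$ separates at least $b(b-a)/2$ pairs of $B$. Remove the nodes of $B$ from their clusters and make $B$ a new cluster. A previously separated pair inside $B$ changes the cost by $-1$ if it is positive and by $-1+2$ if it is negative. A pair leaving $B$ can raise the cost only if it is positive. By optimality,
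\[
0\le\sum_{v\in B}|\cN_v\oplus B|-\frac{b(b-a)}2\le\frac{b^2}{10}-\frac{b(b-a)}2,
\]
so $b-a\le b/5$. Applying \eqref{eq:half} to $C\cap B$ and $C\setminus B$ gives $a|C\setminus B|/2\le ab/10$. Hence $|B\oplus C|\le2b/5$.

Suppose $v\in B\setminus C$. Then $v$ is involved in at least $a-b/10\ge7b/10$ errors. After moving to $C$ it would be involved in at most $|\cN_v\oplus B|+|B\oplus C|\le b/2$ errors, contradicting optimality.
\end{proof}

\begin{lemma}\label{lem:ref}
With $2M$ non-adaptive queries one can compute a clustering $\cK$ such that
\[
\E[\Delta_\cK]=O\big(\OPT+n^2/\sqrt q\big)\qquad\text{and}\qquad\E\,|P(\cK)\setminus P(\cC^*)|=O(n^2/q).
\]
\end{lemma}

\begin{proof}
Let $\cA$ be the clustering of Fact~\ref{fact} with budget $M$. Independently, compare each node $v$ with $q$ independent uniform nodes. For $v\in A\in\cA$, let $r_v=|\cN_v\oplus A|$, so that $\sum_vr_v=2\Delta_\cA$. Let $\hat r_v$ be $n/q$ times the number of samples of $v$ that fall in $\cN_v\oplus A$.

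Call $A\in\cA$ \emph{large} if its size $k$ is at least $n/\sqrt q$. For a large $A$, let $A'=\{v\in A:\hat r_v\le k/100\}$, and make $A'$ a cluster of $\cK$ if $|A'|\ge0.99k$. All other nodes are singletons of $\cK$.

A node $v$ of a large $A$ is \emph{misjudged} if $v\in A'$ and $r_v>k/50$, or if $v\notin A'$ and $r_v\le k/200$. Given $\cA$, the multiplicative Chernoff bounds show that this has probability $\exp(-\Omega(qk/n))\le\exp(-\Omega(\sqrt q))=O(1/q)$. So, if $t_A$ is the number of misjudged nodes of $A$, then $\E\sum_Ant_A=O(n^2/q)$.

Since $\cK$ refines $\cA$, we have $\Delta_\cK\le\Delta_\cA+|P(\cA)\setminus P(\cK)|$. The clusters that are not large contain at most $n^2/\sqrt q$ pairs in total. Whether or not $A'$ is kept, a large $A$ loses at most $50k|A\setminus A'|$ pairs, and $k|A\setminus A'|\le200\sum_{v\in A}r_v+nt_A$. Summing over $A$ and using Fact~\ref{fact} proves the first bound.

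For the second bound, consider a set $A'$ that is kept. If $t_A>k/100$, it contains at most $k^2\le100nt_A$ pairs. Otherwise, let $B$ be $A'$ without its misjudged nodes. Then $|B|\ge0.98k$, and each $v\in B$ has $|\cN_v\oplus B|\le r_v+|A\setminus B|\le0.04k\le|B|/10$. By Lemma~\ref{lem:atom}, $\cC^*$ separates at most $nt_A$ pairs of $A'$. Summing over $A$ completes the proof.
\end{proof}

\subsection{The initial weights}

\begin{lemma}\label{lem:kraft}
For every choice of landmarks, $\sum_{\emptyset\ne S\subseteq V}\exp(-L_S)\le1/q$.
\end{lemma}

\begin{proof}
For $|S|=s$ we have $\exp(-L_S/2)=(21m_S)^{-s}$. At most $\exp(s)$ sets serve as containers for the sets of size $s$: there is one if $s<s_0$, and there are at most $q^\ell+1\le\exp(s_0)$ otherwise. The sets of size $s$ whose smallest container is a given $U$ contribute at most
\[
\binom{|U|}{s}\Big(\frac{s}{21|U|}\Big)^s\le\Big(\frac{\mathrm e}{21}\Big)^s\le\exp(-2s)
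\]
to $\sum_S\exp(-L_S/2)$. This sum is therefore at most $\sum_{s\ge1}\exp(-s)<1$.

It remains to check that $L_S/2\ge\ln q$ for all $S$. If $s\ge s_0$, then $L_S/2\ge s\ge\ln q$. Otherwise $L_S/2=s\ln(21n/s)\ge\ln(21n)\ge\ln q$, because $s\ln(21n/s)$ increases on $[1,n]$.
\end{proof}

\begin{lemma}\label{lem:comp}
There is a clustering $\cS$ that refines $\cC^*$, is determined by the landmarks, and satisfies
\[
\E\,|P(\cC^*)\setminus P(\cS)|=O(n^2/q)\qquad\text{and}\qquad\E\sum_{S\in\cS}\lambda_S|Z_S|=O\big(\OPT+n^2/\sqrt q\big).
\]
\end{lemma}

\begin{proof}
Consider $C\in\cC^*$ of size $s$. If $s\le nq^{-2/3}$, put $C$ in $\cS$. Using the container $V$,
\[
m_C^{1/4}|Z_C|\le(n/s)^{1/4}s^2\le sn/\sqrt q .
\]
These clusters lose no pairs and contribute $O(n^2/\sqrt q)$ to the second sum.

Now let $s>nq^{-2/3}$. The number of indices $i$ with $a_i\in C$ is binomial with mean at least $q^{1/3}\ge2\ell$. By the Chernoff bound, it is at least $\ell$ with probability $1-O(1/q)$. In that case let $I$ consist of the first $\ell$ such indices. Given $I$, the landmarks $a_i$ with $i\in I$ are independent and uniform in $C$. By \eqref{eq:half} and Hoeffding's inequality, each $v\in C$ lies outside $U_I$ with probability at most $\exp(-\ell/8)\le1/q$.

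If $I$ exists and $S=C\cap U_I$ has at least $s/2$ nodes, put $S$ in $\cS$ and make the rest of $C$ singletons. Otherwise make all of $C$ singletons. When $I$ exists, at most $2|C\setminus U_I|$ nodes become singletons. Their expected number is thus $O(s/q)$ overall. Each loses at most $n$ pairs, which proves the first bound.

Singletons do not contribute to the second sum. If $S$ is put in $\cS$, then $|S|\ge q^{1/3}/2\ge s_0$, because $n\ge q\ge q_0$. So $U_I$ is a container of $S$, and
\[
m_S^{1/4}\le m_S\le\frac{2|U_I|}{s}\le\frac8{s\ell}\sum_{i\in I}|\cN_{a_i}|.
\]
Let $\partial_C$ be the number of positive pairs leaving $C$. A uniform $a\in C$ has $\E|\cN_a|\le s+\partial_C/s$. The landmarks are independent of $\cK$, and $|Z_S|\le|Z_C|\le s^2/2$. Given $\cK$, the expected contribution of $C$ to $\sum_{S\in\cS}m_S^{1/4}|Z_S|$ is therefore at most $8|Z_C|+4\partial_C$. Finally,
\[
\sum_{C\in\cC^*}\partial_C\le2\OPT,\qquad\sum_{C\in\cC^*}|Z_C|=|P(\cC^*)\setminus K|\le\OPT+\Delta_\cK,
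\]
and Lemma~\ref{lem:ref} gives the second bound.
\end{proof}

\subsection{The estimates}

Write $d_S=|D\cap Z_S|$ and $x_+=\max\{x,0\}$.

\begin{lemma}\label{lem:est}
Condition on any outcome of lines \ref{l:ref} and \ref{l:land}. With probability at least $1-1/q$, we have $g(S)\le d_S$ for all $S$. Moreover, every nonempty $S$ satisfies
\[
\E\big[(d_S-g(S))_+\big]\le\frac{4|S|n}{q}+\frac{|S||D|}{n\sqrt q}+\frac{16\lambda_S|Z_S|}{\sqrt q}.
\]
\end{lemma}

\begin{proof}
For $S\notin\cF$ we have $g(S)=d_S=0$, so only sets in $\cF$ matter.

\emph{The total weight is conserved.} Suppose $e_t\in D$, and let $u_S=w_t(S)/(1+b_S)$. The normalizing constant of $p_t$ is $\sum_Su_S\lambda_S\theta_S|Z_S|=M\sum_Su_Sb_S$. Hence
\[
\sum_Sw_{t+1}(S)=\sum_Su_S+\frac{\sum_{S:\,e_t\in Z_S}u_S\lambda_S\theta_S}{Mp_t(e_t)}=\sum_Su_S(1+b_S)=\sum_Sw_t(S).
\]
By Lemma~\ref{lem:kraft}, $w_{M+1}(S)\le1$ for every $S$.

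\emph{The distribution $p$ covers every set.} Fix $S\in\cF$ and drop the subscript $S$. Define the convex function $\phi(y)=\theta/(\theta+My)$ for $y\ge0$. The weighted AM--GM inequality gives $1+\lambda x\ge\frac{1+\lambda x}{1+x}\ge\lambda^{x/(1+x)}$ for $x\ge0$. For $x=\theta/(My)$ the exponent equals $\phi(y)$. Taking logarithms in $w_{M+1}(S)\le1$ and using $\ln(1+b)\le b$, we obtain
\[
\ln\lambda\,\sum_{t=1}^M\Ind{e_t\in D\cap Z}\,\phi(p_t(e_t))\le L+b\sum_{t=1}^M\Ind{e_t\in D}.
\]
The pair $e_t$ is uniform on $\cE$ and independent of $p_t$. Take expectations, multiply by $N/(M\ln\lambda)$, and use the convexity of $\phi$. By \eqref{eq:par} and $N/M\le n/(2q)$,
\begin{equation}\label{eq:cover}
\E\sum_{e\in D\cap Z}\phi(p(e))\le\frac{LN/M+b|D|}{\ln\lambda}\le\frac{4|S|n}{q}+\frac{|S||D|}{n\sqrt q}.
\end{equation}

\emph{Overestimation.} Given $p$, the pairs $f_j$ are independent, so
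\[
\E\big[\exp(\theta g(S)+L)\mid p\big]=(1+\theta d/M)^M\le\exp(\theta d).
\]
By Markov's inequality, $\Pr(g(S)>d+x)\le\exp(-L-\theta x)$ for all $x\ge0$. The case $x=0$, a union bound and Lemma~\ref{lem:kraft} prove the first claim. Integrating over $x$ gives $\E[(g(S)-d)_+]\le1/\theta\le L/\theta$.

\emph{Underestimation.} Since $\ln(1+x)\ge x/(1+x)$,
\[
\E[g(S)\mid p]=\sum_{e\in D\cap Z}\frac{Mp(e)}\theta\ln\Big(1+\frac\theta{Mp(e)}\Big)-\frac L\theta\ \ge\ d-\sum_{e\in D\cap Z}\phi(p(e))-\frac L\theta.
\]
Now $(d-g(S))_+=(d-g(S))+(g(S)-d)_+$. Its expectation is thus at most the right-hand side of \eqref{eq:cover} plus $2L/\theta$, and $2L/\theta=16\lambda|Z|/\sqrt q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Lines \ref{l:ref} and \ref{l:land} and the loop make at most $4M$ queries, all of which can be drawn in advance. Line~\ref{l:est} makes $M$ more. So there are two rounds and at most $5M\le Q$ queries.

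Passing from $\cK$ to a clustering $\cC$ changes the status of the pairs in $P(\cC)\oplus K$. Each such pair lowers the cost by one if $\cK$ errs on it, and raises the cost by one otherwise. Hence
\begin{equation}\label{eq:diff}
\Delta_\cC-\Delta_\cK=|P(\cC)\oplus K|-2\sum_{S\in\cC}d_S-2\big|K\setminus(P(\cC)\cup E)\big|.
\end{equation}
Let $\cS$ be the clustering of Lemma~\ref{lem:comp}, and let $R=\sum_{S\in\cS}(d_S-g(S))_+$. Suppose $g(S)\le d_S$ for all $S$. Applying \eqref{eq:diff} first to $\widehat\cC$ and then to $\cS$,
\begin{align*}
\Delta_{\widehat\cC}\le\Delta_\cK+\Phi(\widehat\cC)\le\Delta_\cK+\Phi(\cS)
&\le\Delta_\cS+2|K\setminus P(\cS)|+2R\\
&\le\OPT+3|P(\cC^*)\setminus P(\cS)|+2|K\setminus P(\cC^*)|+2R.
\end{align*}
All terms in the last line are nonnegative. By Lemma~\ref{lem:est}, the supposition fails with probability at most $1/q$, which adds at most $n^2/q$ to the expected cost. The two middle terms have expectation $O(n^2/q)$ by Lemmas \ref{lem:ref} and \ref{lem:comp}.

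The clustering $\cS$ is fixed once the landmarks are, so we may sum the bound of Lemma~\ref{lem:est} over $S\in\cS$. Using $|D|\le\Delta_\cK$ and Lemmas \ref{lem:ref} and \ref{lem:comp} again,
\[
\E[R]\le\frac{4n^2}q+\frac{\E[\Delta_\cK]}{\sqrt q}+\frac{16}{\sqrt q}\,\E\sum_{S\in\cS}\lambda_S|Z_S|=O\Big(\frac\OPT{\sqrt q}+\frac{n^2}q\Big).
\]
Since $q=\Theta(Q/n)$, the theorem follows.\qed

\section{Supplementary Material for Section~\ref{s:poly}}

\subsection{Two facts on the cut norm}

Identify $R\in\mathbb R^\cE$ with a symmetric matrix with zero diagonal, and let $\|R\|=\max x^\top Ry$ over $x,y\in\{-1,1\}^V$. For $H\in[0,1]^\cE$, define $\Delta_\cC(H)=\sum_e|H_e-\Ind{e\in P(\cC)}|$. This is the usual cost when $H$ is the indicator vector of the positive pairs.

\begin{lemma}\label{lem:cut}
For all $H,H'\in[0,1]^\cE$ and all $\cC$, we have $|\Delta_\cC(H)-\Delta_\cC(H')|\le\frac32\|H-H'\|$.
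\end{lemma}

\begin{proof}
With $R=H-H'$, the difference of the costs is $\sum_eR_e-2\sum_{e\in P(\cC)}R_e$. The first sum is $\frac12\mathbf 1^\top R\mathbf 1$. The second sum is $\frac12\E[x^\top Rx]$, where $x$ gives an independent uniform sign to each cluster. Each sum is at most $\frac12\|R\|$ in absolute value.
\end{proof}

\begin{lemma}\label{lem:sym}
Let $R^1,\dots,R^J\in\mathbb R^\cE$ be independent random vectors, each equal to zero or to plus or minus a standard basis vector. If the expected number of nonzero vectors is $\mu$, then $\E\big\|\sum_j(R^j-\E R^j)\big\|\le7\sqrt{n\mu}$.
\end{lemma}

\begin{proof}
By symmetrization, the expectation is at most $2\E\|\sum_j\xi_jR^j\|$, where the $\xi_j$ are independent uniform signs. Condition on the $R^j$, and let $h$ of them be nonzero. For each of the $4^n$ choices of $(x,y)$, the sum $\sum_j\xi_j\,x^\top R^jy$ is subgaussian with variance proxy $4h$. The expected maximum is thus at most $\sqrt{8hn\ln4}$. Jensen's inequality and $2\sqrt{8\ln4}<7$ finish the proof.
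\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}

If $Q\ge N$, we query every pair and set $\sigma'=\sigma$. Assume $Q<N$, so that $\rho\ge n^3/Q\ge n$. In this proof $M=\lfloor Q/2\rfloor$. Let $\cA$ be the clustering of Fact~\ref{fact} with budget $M$, and let $G$ and $X$ be the indicator vectors of $E$ and $P(\cA)$.

\paragraph{Estimation.}
Query $M$ independent uniform pairs $e_1,\dots,e_M$. With $\mathbf 1_e$ denoting a standard basis vector, set
\[
\widehat G=X+\frac NM\sum_{j=1}^M(G_{e_j}-X_{e_j})\mathbf 1_{e_j}.
\]
Given $\cA$, the mean of $\widehat G$ is $G$, and the expected number of nonzero summands is $M\Delta_\cA/N$. Lemma~\ref{lem:sym} and Jensen's inequality give $\E\|\widehat G-G\|\le7\sqrt{nN\,\E[\Delta_\cA]/M}=O(\rho)$.

\paragraph{Projection.}
Let $\|R\|_*=\max\sum_{u,v}R_{uv}\langle x_u,y_v\rangle$, the maximum being over unit vectors. Grothendieck's inequality states that $\|R\|\le\|R\|_*\le2\|R\|$; see \cite{AN}. By semidefinite duality,
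\[
\|R\|_*=\min\Big\{\tfrac12\textstyle\sum_{i=1}^{2n}z_i\ :\ \mathrm{Diag}(z)\succeq\big(\begin{smallmatrix}0&R\\R&0\end{smallmatrix}\big)\Big\}.
\]
Minimizing $\|H-\widehat G\|_*$ over $H\in[0,1]^\cE$ is therefore a semidefinite program in $(H,z)$. It is strictly feasible and its variables can be bounded by a polynomial in $n$. So in polynomial time we find a feasible $H$ whose value is within $1$ of the minimum. As $G$ is feasible,
\[
\|H-G\|\le\|H-\widehat G\|_*+\|\widehat G-G\|\le3\|\widehat G-G\|+1.
\]
Hence $\E\|H-G\|=O(\rho)$.

\paragraph{Rounding.}
Draw independent $G'_e\in\{0,1\}$ with means $H_e$, and let $\sigma'=2G'-1$. Given $\cA$ and $H$, the coordinates of $G'-X$ are independent, and the expected number of nonzero ones is $\Delta_\cA(H)$. By Lemma~\ref{lem:cut}, $\E[\Delta_\cA(H)]\le3\OPT+O(\rho)$. Lemma~\ref{lem:sym}, with one vector per coordinate, gives
\[
\E\|G'-H\|=O\big(\sqrt{n\OPT}+\sqrt{n\rho}\big)=O(\rho),
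\]
where we used $n\le n^3/Q\le\rho$.

Thus $\E\|G'-G\|=O(\rho)$. By Lemma~\ref{lem:cut}, the quantity $\zeta=\max_\cC|\Delta_\cC(\sigma')-\Delta_\cC(\sigma)|$ has expectation $O(\rho)$. The optimum of $\sigma'$ is at most $\OPT+\zeta$. Given $\sigma'$, an $\alpha$-approximation for $\sigma'$ therefore has expected cost at most $\alpha(\OPT+\zeta)+\zeta$ under $\sigma$.\qed

\section{Supplementary Material for Section~\ref{s:lower}}

Here $q=Q/n$, so $1\le q\le cn$ and $n\ge1/c$. In each part we bound $\E[\Delta-\OPT]$ from below for deterministic algorithms on a random labeling. The statement for randomized algorithms follows by averaging. The constant $c$ is taken small enough for all three parts.

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

Let $k=4\lceil12q\rceil$. Give each node an independent uniform color among $k$, and let a pair be positive exactly when its colors agree. Then $\OPT=0$. We help the algorithm by \emph{exposing} the color of a node as soon as the node has taken part in a positive query or in $k/4$ queries.

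Given the transcript, including the exposed colors, the coloring is uniform among the consistent ones. The only constraint on an unexposed node is that its color differs from those of fewer than $k/4$ specified nodes. Given also all other colors, its color is therefore uniform on a list of at least $3k/4$ colors. So a query with an unexposed endpoint is positive with probability at most $4/(3k)$. The expected number of nodes exposed by the end is at most
\[
\frac{2Q}{k/4}+2Q\cdot\frac4{3k}\le\frac{11Q}k\le\frac n4.
\]
By convexity, the expected number of unqueried pairs with both endpoints unexposed is at least $\frac12\cdot\frac{3n}4\big(\frac{3n}4-1\big)-Q\ge n^2/4$.

Consider such a pair, and condition on the final transcript and on the colors of all other nodes. The two colors are then independent and uniform on lists of size between $3k/4$ and $k$, which share at least $k/2$ colors. They agree with probability between $1/(2k)$ and $4/(3k)\le1/2$. The output thus errs on the pair with probability at least $1/(2k)$. Hence $\E[\Delta]\ge n^2/(8k)=\Omega(n^3/Q)$.\qed

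\subsection{Proof of Theorem~\ref{thm:lower}(b) and (c)}

In (c) we may assume $\Lambda\ge n^2/q$, since otherwise the claim follows from (a). Let $h=\lfloor\Lambda/(6n)\rfloor$. In both parts $1\le h\le n/6$, and so $h\ge\Lambda/(12n)$. A bias $\gamma\in(0,1/4]$ will be chosen below.

\paragraph{The instance.}
Form $\lfloor n/(6h)\rfloor$ disjoint blocks of $6h$ nodes. Every pair not contained in a block is negative. A block consists of a \emph{core} of $4h$ nodes, which is a positive clique, and of $2h$ \emph{outer} nodes arranged in \emph{couples} $(v_1,v_1'),\dots,(v_h,v_h')$. Among the outer nodes of a block, the positive pairs are the pairs $\{v_i,v_j'\}$ for all $i,j$.

Each couple gets an independent uniform sign $x$, and we write $x_v$ for the sign of the couple of $v$. Each of the $8h$ pairs between the couple and its core is positive independently with probability $\frac12+\gamma x$. In total there are $J\ge n/12$ couples. Always $\OPT\le|E|\le3nh\le\Lambda$.

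\paragraph{Reduction to guessing the signs.}
We modify the output without looking at the random labels and without raising its cost. First split all clusters along the blocks, making the nodes outside the blocks singletons. Then, in each block, move all core nodes to a cluster that holds the largest number of them. If $j$ nodes move, every core node was separated from at least $j$ others, so at least $2hj$ errors inside the core disappear. At most $2hj$ other pairs change status. Now let $y_v=+1$ if the outer node $v$ is in the cluster of its core, and $y_v=-1$ otherwise.

Compare the result with the \emph{planted} clustering, which in each block joins the couples of sign $+1$ to the core and puts the other couples in a second cluster. On pairs of outer nodes, a cluster with $a$ unprimed and $a'$ primed nodes saves
\[
aa'-\binom a2-\binom{a'}2=\frac{a+a'}2-\frac{(a-a')^2}2
\]
errors relative to singletons. The planted clusters have $a=a'$, so no clustering does better on these pairs. Let $\Sigma_v$ be the sum of the labels between $v$ and its core. Since the planted clustering costs at least $\OPT$,
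\[
\Delta-\OPT\ge\sum_{v\text{ outer}}\Ind{y_v\ne x_v}\,x_v\Sigma_v.
\]
The variable $x_v\Sigma_v$ has mean $8\gamma h$ and variance at most $4h$, so $\E|x_v\Sigma_v-8\gamma h|\le2\sqrt h$. Therefore
\begin{equation}\label{eq:guess}
\E[\Delta-\OPT]\ge\sum_{v\text{ outer}}\Big(8\gamma h\,\Pr(y_v\ne x_v)-2\sqrt h\Big).
\end{equation}

\paragraph{Bounding the information.}
Fix a couple, and let $T$ be the number of its $8h$ random pairs that are queried. The Kullback--Leibler divergence between the Bernoulli laws with means $\frac12\pm\gamma$ is $2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2$. Consider the two laws of the transcript given the sign of the couple. By the chain rule, the average of their divergences in the two directions is at most $16\gamma^2\E[T]$. By Pinsker's inequality, their total variation distance is at most $\sqrt{8\gamma^2\E[T]}$. So both nodes of the couple satisfy
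\begin{equation}\label{eq:pinsker}
\Pr(y_v\ne x_v)\ge\tfrac12\Big(1-\sqrt{8\gamma^2\E[T]}\Big).
\end{equation}
Let $\tau$ be the average of $\E[T]$ over the couples, and suppose that
\begin{equation}\label{eq:cond}
\gamma\le1/4,\qquad\gamma^2\tau\le1/32,\qquad\gamma\sqrt h\ge2.
\end{equation}
By concavity of the square root, the average of $\Pr(y_v\ne x_v)$ is then at least $1/4$. By \eqref{eq:guess},
\[
\E[\Delta-\OPT]\ge2J(2\gamma h-2\sqrt h)\ge2J\gamma h\ge\gamma nh/6.
\]

\paragraph{Part (b).}
We have $\tau\le Q/J\le12q$. Take $\gamma=1/(20\sqrt q)$. As $\Lambda\ge Q/c$, we have $h\ge q/(12c)\ge1600q$. Thus \eqref{eq:cond} holds, and $\gamma nh/6=\Omega(\Lambda/\sqrt q)$.

\paragraph{Part (c).}
Place the instance on $V$ by a uniformly random permutation. The set of queried pairs is fixed, so every couple has $\E[T]\le8hQ/N\le32hq/n$. Inequalities \eqref{eq:guess} and \eqref{eq:pinsker} hold given the permutation, and by Jensen's inequality they also hold after averaging over it. Take $\gamma=\frac1{32}\sqrt{n/(hq)}$. Then $\gamma^2\tau\le1/32$. Also $\gamma\le1/4$ because $h\ge n/(12q)$, and $\gamma\sqrt h=\frac1{32}\sqrt{n/q}\ge2$ because $q\le cn$. Thus \eqref{eq:cond} holds, and $\gamma nh/6=\Omega\big(\sqrt{\Lambda n^2/q}\big)$.\qed

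\subsection{Proof of Corollary~\ref{cor}}

\paragraph{Upper bounds.}
Querying all pairs always suffices. Let $\delta'=\delta+\ve$. Since $\OPT\le n^2/2$, it is enough to reach error $(1+\delta')\OPT+\ve n^2/2$. Theorem~\ref{thm:main} does so with $Q=O(n/\ve+n/\delta'^2)$. Theorem~\ref{thm:poly} with $\alpha=1$ gives error $(1+\delta')\OPT+O(n^3/(\delta'Q))$, so $Q=O(n/(\ve\delta'))$ non-adaptive queries suffice.

\paragraph{Lower bounds.}
Take $\ve_0=c/2$ and $n_0\ge1/c$, and suppose an algorithm meets the guarantee with $Q\le cn^2$ queries. Theorem~\ref{thm:lower}(a), applied with budget $\max\{Q,n\}$, gives $\max\{Q,n\}\ge cn/\ve>n$. Hence $Q\ge cn/\ve$. Part (b) with $\Lambda=n^2$ gives $c\sqrt{n/Q}\le\delta'$, that is, $Q\ge c^2n/\delta'^2$. If the algorithm is non-adaptive, part (c) with $\Lambda=\ve n^2/\delta'$ gives
\[
c\sqrt{\Lambda n^3/Q}\le\delta\Lambda+\ve n^2\le2\ve n^2,
\]
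that is, $Q\ge c^2n/(4\ve\delta')$.\qed

\end{document}
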